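# THE INPUT IS ALMOST ENOUGH: HOW CRITICAL RECURRENT GRADIENTS DEPEND ON THE INITIAL STATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the top Lyapunov exponent of a recurrent network is zero, its log-gradient $S_m$ over $m$ steps fluctuates on the scale $\sqrt m$, and explosion and vanishing each have limiting probability $1/2$. This statement averages over inputs. We ask what happens when the input sequence is fixed and the initial state varies. For tanh networks with full-rank i.i.d. inputs, the answer is governed by the *record* $S_m^*=\max_{t\le m}S_t$. Over a random initial state, the log-gradient is asymptotically Gaussian with variance $\tau^2S_m^*$, which gives a quenched central limit theorem on the scale $m^{1/4}$. Over the best initial state, it exceeds its typical value by $(\gamma+o(1))S_m^*$ almost surely. We prove that $\tau$ and $\gamma$ are strictly positive. The log-Lipschitz constant of the unrolled network therefore has a non-Gaussian limit, and the gradient vanishes at all initial states with limiting probability $1/(2+\gamma)<1/2$.

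## 1 INTRODUCTION

A gradient passed through $m$ steps of a recurrent network is multiplied by the Jacobian $J_{0\to m}=\partial h_m/\partial h_0$, which depends on both the input sequence and the initial state. *Drift Is Not Enough* (Anonymous, 2027) shows that $S_m=\log\|J_{0\to m}v\|$ has drift $\lambda_1m$ and Gaussian fluctuations of size $\sigma\sqrt m$, with $\sigma>0$. At $\lambda_1=0$, the sign of the fluctuation decides between explosion and vanishing.

The constants $\lambda_1$ and $\sigma$ do not depend on the initial state, but the fluctuation might. *If the gradient vanishes on a given input sequence, can a different initial state rescue it?* Appendix E.1 of that paper finds very little dependence on the initial state, but in a strongly contracting network, where trajectories merge. At criticality, trajectories separate again infinitely often.

We show that these separations are counted by the record $S_m^*$. For a fixed input,

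$$S_m(\text{random }h_0)\approx \bar S_m+\underbrace{\tau\sqrt{S_m^*}\,Z}_{\text{order }m^{1/4}},\qquad \sup_{h_0}\log\|J_{0\to m}\|\approx\bar S_m+\underbrace{\gamma S_m^*}_{\text{order }m^{1/2}},$$

where $\bar S_m$ is the average over initial states and $Z$ is standard normal. Resampling the initial state almost never changes the outcome. Optimizing it changes the outcome on a positive fraction of inputs.

**Contributions.**

(i) **A quenched limit theorem at zero exponent.** We identify the law of the log-gradient given the input, including its random variance (Theorem 3.1).

(ii) **An almost sure law for the best initial state.** We determine the Lipschitz constant to leading logarithmic order (Theorem 4.1) and the probability of rescue (Corollary 4.2).

(iii) **Existence of critical networks.** We construct networks satisfying our hypotheses with $\lambda_1=0$ exactly (Proposition 2.1).

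### 1.1 Related work

**Two trajectories at zero exponent.** The picture of their log-distance as a reflected random walk goes back to Yu et al. (1990) and Pikovsky (1992). Baxendale (1991) established an infinite invariant measure for the two-point motion of stochastic flows. Goverse et al. (2025) prove intermittency and construct such measures for random circle endomorphisms, leaving higher dimensions and finer statistics open. These works describe distances between trajectories. Our theorems describe the derivative as a function on the whole state space.

**Quenched limit theorems.** Dolgopyat et al. (2004), Dragičević et al. (2018) and Auer (2026) treat mixing random systems, with scale $\sqrt m$ and deterministic variance. We know of no counterpart at the transition from synchronization to chaos. The exponent $1/4$ is classical for centered functionals of null-recurrent processes (Dobrushin, 1955; Papanicolaou et al., 1977; Chen, 2000). We use that mechanism, together with the two-copy method of Bolthausen & Sznitman (2002).

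**Network Jacobians.** Hanin & Nica (2020) and Caesar (2026) study log-gradient fluctuations over independently drawn layers. Storm et al. (2024) examine numerically how finite-time exponents vary with the starting point. Our proofs build on the bounded corrector and the collapse by saturation of Anonymous (2027). We also borrow average projective contraction from Le Page (1982), and the reparametrization of curves from Yomdin (1987) and Burguet (2024).

## 2 SETUP

Let $d\ge2$, $\phi=\tanh$ and $h_0\in\mathcal X=[-1,1]^d$. The network and its Jacobians are

$$h_t=\phi(a_t),\qquad a_t=Wh_{t-1}+\xi_t,\qquad J_t=D(a_t)W,\qquad J_{s\to t}=J_t\cdots J_{s+1},$$

where $D(a)=\operatorname{diag}\phi'(a)$, and $\xi_t=W_uu_t+b$ combines input and bias. For a unit vector $v$ and $h_0=h$, put

$$S_t(h)=\log\|J_{0\to t}(h)v\|,\qquad \Lambda_t=\sup_{h\in\mathcal X}\log\|J_{0\to t}(h)\|.$$

Thus $e^{\Lambda_t}$ is the Lipschitz constant of $h_0\mapsto h_t$. Without an argument, $S_t$ and $S_m^*=\max_{0\le t\le m}S_t$ refer to an arbitrary fixed initial state. Probabilities are over the inputs. We write $B$ for standard Brownian motion, $B_t^*=\max_{s\le t}B_s$, and $Z$ for an independent standard normal variable.

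**Standing assumptions.**

**Assumption 1 (Inputs).** The $\xi_t$ are i.i.d. with a positive $C^1$ density $q$ satisfying $q(x)+\|\nabla q(x)\|\le Ce^{-c\|x\|}$.

**Assumption 2 (Weights).** $W$ is invertible and has no zero entry.

**Assumption 3 (Criticality).** $\lambda_1=\lim_m S_m/m=0$.

Assumption 1 covers Gaussian inputs with $W_u$ of full row rank. Appendix E shows that the assumptions are compatible.

**Proposition 2.1.** *Some network with Gaussian inputs satisfies Assumptions 1–3.*

## 3 TYPICAL INITIAL STATES

We first draw the initial state at random while holding the input fixed.

**Theorem 3.1 (Quenched central limit theorem).** *Under Assumptions 1–3 there is $\tau>0$, depending only on $(W,q)$, with the following properties.*

*(i) For all $h\ne h'$,*
$$\Big(\frac{S_m(h)}{\sqrt m},\ \frac{S_m(h)-S_m(h')}{m^{1/4}}\Big)\xrightarrow{d}\Big(\sigma B_1,\ \tau\sqrt{2\sigma B_1^*}\,Z\Big).$$

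*(ii) Let $\mu$ be any non-atomic probability measure on $\mathcal X$, and let $\bar S_m=\int S_m\,d\mu$. For every $x\in\mathbb R$, in probability,*
$$\frac{\operatorname{Var}_\mu S_m}{S_m^*}\to\tau^2,\qquad \mu\Big\{h:\ S_m(h)-\bar S_m\le x\tau\sqrt{S_m^*}\Big\}\to\mathbb P(Z\le x).$$

*The same holds with $S_m(h)$ replaced by $\log\|J_{0\to m}(h)\|$, or by the backpropagated quantity $\log\|J_{0\to m}(h)^\top v\|$.*

**Proof strategy.** The difference of two log-gradients is a martingale up to a bounded error. It gains variance mainly when the trajectories are far apart. At those same times, the boundedness of the cube makes their log-distance fall behind $S_t$, and the total shortfall is about $S_m^*$. A ratio ergodic theorem makes the variance proportional to the shortfall (Appendix C).

## 4 BEYOND TYPICAL: THE BEST INITIAL STATE

The maximum over initial states deviates on a larger scale.

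**Theorem 4.1 (Record law for the Lipschitz constant).** *Under Assumptions 1–3 there is $\gamma\in(0,\infty)$, depending only on $(W,q)$, such that*
$$\frac{\Lambda_m-S_m}{S_m^*}\to\gamma\qquad\text{almost surely}.$$
*Consequently $\Lambda_m/(\sigma\sqrt m)\xrightarrow{d}B_1+\gamma B_1^*$.*

**Corollary 4.2 (Three kinds of input).** *Fix $h\in\mathcal X$ and $p>0$. As $m\to\infty$:*

| Outcome | Event | Limiting probability |
|---|---|---|
| Explodes at $h$ | $\log\lVert J_{0\to m}(h)\rVert>p\log m$ | $1/2$ |
| Vanishes at $h$, explodes elsewhere | $\log\lVert J_{0\to m}(h)\rVert<-p\log m$ and $\Lambda_m>p\log m$ | $\gamma/(4+2\gamma)$ |
| Vanishes everywhere | $\Lambda_m<-p\log m$ | $1/(2+\gamma)$ |

**Proof strategy.** We cut the input into i.i.d. *stages*, each ending when its own Lipschitz constant reaches one. Measured in stages, the critical network has a positive exponent, and $S$, $S^*$ and $\Lambda$ all grow linearly. To show that $\Lambda$ grows strictly faster, we follow a shrinking segment of initial states. Whenever its image is long, we compare two of its points and keep the better one (Appendix D).

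## 5 DISCUSSION

**Implications.** At criticality, the dispersion $\sigma\sqrt m$ is determined by the input to leading order. Averaging log-gradients over random initial states does not reduce it. On the other hand, a gradient measured along one trajectory underestimates the worst case by a factor $e^{(\gamma+o(1))S_m^*}$, which is of the same logarithmic order as the dispersion itself.

**Limitations and open problems.** The results are asymptotic at fixed width and exact criticality, and we report no experiments. Low-rank inputs, dependent inputs and gated cells are not covered. We do not know how $\tau$ and $\gamma$ depend on the width.

## A BACKGROUND

A *run* is the chain $w_t=(h_t,[v_t])$ on $\mathcal X\times\mathbb P^{d-1}$, where $v_t=J_{0\to t}v$. Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$.

**Theorem A.1** (Anonymous, 2027, Propositions 4.2, D.8, D.10, D.14 and Lemma D.12). *Under Assumptions 1–2, the run is uniformly ergodic with a unique invariant law $\pi$, and $\lambda_1=\mathbb E_\pi S_1$. The limit $\psi(w)=\lim_n(\mathbb E_wS_n-n\lambda_1)$ exists and is bounded. The process*
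$$M_t=S_t-t\lambda_1+\psi(w_t)-\psi(w_0)$$
*is a martingale, and $\sigma^2=\mathbb E_\pi M_1^2>0$.*

**Theorem A.2** (Jacod & Shiryaev, 2003, VI.4.13). *A sequence of square-integrable martingales starting at zero is tight if their predictable brackets are tight with continuous limit points.*

**Theorem A.3** (Knight; Revuz & Yor, 1999, V.1.9–1.10). *Let $B$ be a Brownian motion and $Y$ a continuous martingale in the same filtration, with $Y_0=0$ and $\langle B,Y\rangle=0$. On an enlarged space, $Y=\tilde B_{\langle Y\rangle}$ for a Brownian motion $\tilde B$ independent of $B$.*

In Appendices B–D we have $\lambda_1=0$, and hence $\|W\|\ge1$. Constants $C,c>0$ are uniform over starting points. The small exponent $\alpha>0$ is decreased finitely many times, which preserves earlier estimates by Jensen's inequality.

Write $M_{t+1}-M_t=\zeta(w_t,\xi_{t+1})$. Then

$$\zeta\le C,\qquad|\zeta(w,\xi)|\le C(1+\|\xi\|),\qquad\mathbb P(\zeta(w,\xi)\le-1)\ge c.\tag{1}$$

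The last bound holds because, for $\xi\in[R,R+1]^d$, every singular value of the Jacobian is within a factor $C$ of $e^{-2R}$. Ergodicity gives $\langle M\rangle_m/m\to\sigma^2$, so the martingale invariance principle yields

$$S_{\lfloor m\,\cdot\rfloor}/(\sigma\sqrt m)\xrightarrow{d}B.\tag{2}$$

## B ESTIMATES USED IN BOTH PROOFS

### B.1 Directions

Let $\operatorname{dist}(v,v')$ be the sine of the angle between two lines, and let $\operatorname{dist}(w,w')=\|h-h'\|+\operatorname{dist}(v,v')$.

There is $\alpha_0>0$ such that, for all $a,z\in\mathbb R$ and $\epsilon\in(0,1)$,

$$\int\mathbf 1\{|z+\phi'(a+x)|\le\epsilon e^{-2|a|}\}\,e^{-c|x|}\,dx\le C\epsilon^{\alpha_0}.\tag{3}$$

To see this, discard the sets $|a+x|\le\epsilon^{1/4}$ and $|x|\ge\frac18\log(1/\epsilon)$. At most two intervals remain, and on them $|\phi''(a+x)|\ge c\epsilon^{1/2}e^{-2|a|}$.

**Lemma B.1.** *If the unit vector $z$ is a function of $(a_t)_{t\ge3}$, then $\mathbb E|z^\top J_{0\to2}v|^{-4\alpha}\le C$. Moreover,*
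$$\kappa_s:=\sup_{t\ge s}\|J_{s\to t}\|e^{-(S_t-S_s)}\quad\text{satisfies}\quad\mathbb E[\kappa_s^{4\alpha}\mid\mathcal F_s]\le C.$$

*Proof.* The density of $(a_1,a_2,a_3)$ is at most $C\prod_{t,i}e^{-c|a_{t,i}|}$, and the law of the later pre-activations depends only on $a_3$. We may therefore fix $z$ and integrate $a_1,a_2$ against this product bound.

Apply (3) to the largest coordinate of a vector $y\ne0$. It shows that $\{|\sum_jy_j\phi'(a_j)|\le\epsilon\|y\|\}$ has measure at most $C\epsilon^{\alpha_0}$. Choose $i$ maximizing $|z_i|$. Use this bound for $a_1$ with $y_j=W_{ij}(Wv)_j$, and then for $a_2$ with $y_j=z_j(WJ_1v)_j$. It follows that $|z^\top J_{0\to2}v|\ge c\epsilon^2$ outside measure $C\epsilon^{\alpha_0}$, which proves the first claim.

Taking for $z$ a top right singular vector of $J_{2\to t}$ gives

$$\|J_{0\to t}v\|\ge\|J_{2\to t}\|\,|z^\top J_{0\to2}v|.\tag{4}$$

Hence, for small $\beta$, the submartingales $\exp\big(\beta M_t(h,e_i)-\beta M_t(h,v)\big)$ are bounded in $L^2$. Doob's inequality and $\|J\|\le\sqrt d\max_i\|Je_i\|$ give the bound on $\kappa_0$. The Markov property gives it for $\kappa_s$. □

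**Lemma B.2.** *For some $\rho<1$,*
$$\mathbb E\operatorname{dist}(J_{0\to n}v,J_{0\to n}v')^\alpha\le C\rho^n\operatorname{dist}(v,v')^\alpha.$$

*Proof.* Let $R_n$ be the ratio of the two distances. We have
$$R_n\le\frac{\|\wedge^2J_{0\to n}\|}{\|J_{0\to n}v\|\,\|J_{0\to n}v'\|},$$
so Lemma B.1 gives $\mathbb ER_n^{2\alpha}\le C$.

Let $U$ be the first $t\ge3$ with $\|\wedge^2J_{2\to t}\|\le\epsilon\|J_{2\to t}\|^2$. At each step this has conditional probability at least some $p_\epsilon>0$. Indeed, if $i$ indexes the longest row of $WJ_{2\to t-1}$, it suffices that $|a_{t,i}|\le1$ and that the other coordinates be large.

Since $U$ is a function of $(a_t)_{t\ge3}$, Lemma B.1 and (4) give $\mathbb ER_U^\alpha\le C\epsilon^\alpha$. By the strong Markov property and Cauchy–Schwarz,
$$\mathbb ER_n^\alpha\le C\epsilon^\alpha+C\,\mathbb P(U>n)^{1/2}.$$
This is at most $1/2$ for small $\epsilon$ and then large $n$. Iterate. □

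Now consider two runs with the same input, the second marked by primes. Put $\Delta_t=h_t-h_t'$ and $r_t=\|\Delta_t\|$. Since $|(\log\phi')'|\le2$,

$$\Delta_t=E_tJ_t\Delta_{t-1},\qquad J_t'=E_t'J_t,\qquad\|\log E_t\|,\ \|\log E_t'\|\le Cr_{t-1},\tag{5}$$

with positive diagonal matrices $E_t,E_t'$. In particular, distinct states remain distinct.

**Lemma B.3.** *The function $\psi$ is $\alpha$-Hölder, and $\|\zeta(w,\xi)-\zeta(w',\xi)\|_{L^4}\le C\operatorname{dist}(w,w')^\alpha$.*

*Proof.* We have $S_n(h,v')-S_n(h,v)\le\log(1+\kappa_0\|v-v'\|)$. Taking expectations and using $\log(1+x)\le x^\alpha/\alpha$ gives Hölder continuity in $v$. For continuity in $h$, use
$$\psi(h,v)=\int q(a-Wh)\big[\log\|D(a)Wv\|+\psi(\phi(a),D(a)Wv)\big]\,da$$
and the bound on $\nabla q$.

The one-step Jacobian has condition number at most $Ce^{2\|\xi\|}$. With (5), this gives
$$|\zeta(w,\xi)-\zeta(w',\xi)|\le C\big(e^{4\|\xi\|}\operatorname{dist}(w,w')\big)^\alpha.$$
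Interpolate with (1), lowering the exponent until the fourth moment is finite. □

Put $\varepsilon_t=\operatorname{dist}(w_t,w_t')+\operatorname{dist}(v_t,\Delta_t)$, omitting the last term if $h=h'$. Let $y_t$ be either $v_t'$ or $\Delta_t$. By (5), $\operatorname{dist}(y_s,J_sy_{s-1})\le Cr_{s-1}$. Telescope through the directions $J_{s\to t}y_s$, and apply Lemma B.2 conditionally on $\mathcal F_s$. For $\beta\le\alpha$ this gives

$$\mathbb E\operatorname{dist}(v_t,y_t)^\beta\le C\rho_\beta^t\operatorname{dist}(v_0,y_0)^\beta+C\sum_{s=1}^t\rho_\beta^{t-s}\,\mathbb Er_{s-1}^\beta,\qquad\rho_\beta<1.\tag{6}$$

For a stopping time $U$, the same computation with $\mathbf 1_{t<U}\le\mathbf 1_{s<U}$ gives

$$\mathbb E\sum_{t<U}\varepsilon_t^\beta\le C_\beta\Big(1+\mathbb E\sum_{t<U}r_t^\beta\Big).\tag{7}$$

Finally, let $N=M-M'$. Its bracket is $\langle N\rangle_t=\sum_{s<t}V(w_s,w_s')$. By Lemma B.3, $V$ is symmetric, $\alpha$-Hölder, and at most $C\operatorname{dist}^{2\alpha}$.

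### B.2 Stages

Let $T=\inf\{t\ge1:\Lambda_t\ge0\}$. Then $\Lambda_t\le\log\|W\|$ for $t\le T$. The martingale $M_{t\wedge T}$ is bounded above, so it converges. By (1), $M$ has increments at most $-1$ infinitely often. Hence $T<\infty$ almost surely.

Starting the definition afresh on the subsequent inputs produces times $0=T_0<T_1<\cdots$. The blocks of input between these times are i.i.d., and we call them stages.

**Lemma B.4 (One stage).**

*(a) For two runs, $\mathbb E\sum_{t<T}r_t^\beta\le C_\beta r_0^\beta$ and $\mathbb E\sup_{t\le T}N_t^2\le C$.*

*(b) The variables $\sup_{t\le T}(\Lambda_t-S_t)$ and $\log^+\sup_{h_0}\|\partial^2h_T/\partial h_0^2\|$ are integrable.*

*(c) The number $\chi=\mathbb E_wM_T$ is independent of $w$ and strictly positive.*

*Proof.* (a) Let $\hat M_t=\sup_wM_t(w)=\Lambda_t+O(1)$. Since $\zeta$ is centered, (1) gives $\mathbb Ee^{\beta\zeta}\ge1+c_\beta$. Following a run that is maximal at time $t$, we obtain
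$$\mathbb E[e^{\beta\hat M_{t+1}}\mid\mathcal F_t]\ge(1+c_\beta)e^{\beta\hat M_t}.$$
Since $\hat M_{t\wedge T}\le C$, summation gives

$$\mathbb E\Big[\sum_{s\le t<T}e^{\beta\Lambda_t}\Bigm|\mathcal F_s\Big]\le C_\beta.\tag{8}$$

The first claim follows from $r_t\le e^{\Lambda_t}r_0$. The second follows from (7) and Doob's inequality.

(b) For any second run,
$$J'_{s\to t}=J_{s\to t}+\sum_{j=s}^{t-1}J_{j+1\to t}(J'_{j+1}-J_{j+1})J'_{s\to j}.$$
By (5), $\|J'_{j+1}-J_{j+1}\|\le Ce^{\Lambda_j}\kappa_je^{S_{j+1}-S_j}$. The discrete Gronwall inequality then gives, simultaneously for all $h'$ and $s\le t\le T$,

$$\|J'_{s\to t}\|\le\kappa_s\Pi_se^{S_t-S_s},\qquad\Pi_s=\prod_{s\le j<T}\big(1+C\kappa_j\kappa_{j+1}e^{\Lambda_j}\big).\tag{9}$$

Lemma B.1, (8) and $\log(1+x)\le x^\alpha/\alpha$ give $\mathbb E[\log(\kappa_s\Pi_s)\mid\mathcal F_s]\le C$. Taking $s=0$ proves the first claim.

Differentiating $J'_{0\to T}$ in $h'$ bounds the second derivative by
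$$C\sum_{j<T}\|J'_{j+1\to T}\|\,e^{\Lambda_j}\,\|J'_{0\to j+1}\|\le C\kappa_0\Pi_0^2e^{S_T}\sum_{j<T}\kappa_{j+1}e^{\Lambda_j}\le C\kappa_0\Pi_0^3,$$
whose logarithm is integrable.

(c) By (b), $M_T$ is integrable. By (a) and optional stopping, $\mathbb EN_T=0$, so $\chi$ is independent of $w$. Since $M_{t\wedge T}$ is bounded above, Fatou's lemma gives $\mathbb E[M_T\mid\mathcal F_1]\ge M_1$.

This inequality is strict on the event $\xi_1\in[R,R+1]^d$ when $R$ is large. On that event $M_1\le C-2R$ and $\Lambda_1\le S_1+C$. By (9),
$$0\le\Lambda_T\le\Lambda_1+S_T-S_1+\log(\kappa_1\Pi_1),$$
so $\mathbb E[M_T\mid\mathcal F_1]\ge-C$, with $C$ independent of $R$. Thus $\chi>\mathbb EM_1=0$. □

**Lemma B.5 (Occupation bound).** *For $0<\beta\le\alpha$, $\mathbb E\sum_{t<m}\varepsilon_t^\beta\le C_\beta\sqrt m$. Also $\mathbb E\max_{t\le m}N_t^4\le Cm$.*

*Proof.* Let $\mathcal N=\min\{n:T_n\ge m\}\le m$. The sequence $M_{T_n}-n\chi$ is a martingale, and $M$ rises by at most $C$ in a stage. Therefore
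$$\chi\,\mathbb E\mathcal N=\mathbb EM_{T_{\mathcal N}}\le\mathbb E\max_{t\le m}M_t+C\le C\sqrt m.$$
Apply Lemma B.4(a) to each stage, and then (7).

It follows that $\mathbb E\langle N\rangle_m\le C\sqrt m$ from every start. The Markov property gives $\mathbb E\langle N\rangle_m^2\le Cm$. By Lemma B.3, the fourth moments of the increments sum to $O(\sqrt m)$. The Burkholder–Rosenthal inequality finishes the proof. □

## C DEFERRED PROOFS FOR SECTION 3

### C.1 Steering two runs

Let $P$ be the transition kernel of the *unordered* pair $\{h_t,h_t'\}$.

**Lemma C.1.** *There is a probability measure $\varrho$ on unordered pairs, with $r$ bounded away from zero on its support, such that the following holds. For every $\eta>0$ there are $n$ and $p>0$ such that, whenever $r_0\ge\eta$,*
$$\sum_{j=1}^nP^j(\{h,h'\},\cdot)\ge p\varrho,\qquad\mathbb E\langle N\rangle_n\ge p.$$

*Proof.* Regard $c_t=(a_t+a_t')/2$ as a control. Its conditional density is uniformly bounded below on compact sets. With $\delta_t=W\Delta_{t-1}$, the two pre-activations are $c_t\pm\delta_t/2$, and
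$$\Delta_{t,i}=g(c_{t,i},\delta_{t,i})\,\delta_{t,i},\qquad g(c,\delta)=\frac{2\sinh\delta}{\delta(\cosh2c+\cosh\delta)}.$$
The triple $(\Delta_t,v_t,v_t')$ is a continuous function of its initial value and the controls. This remains true if control coordinates may equal $\pm\infty$, where $g$ and $\phi'$ vanish. So an open condition reached by such controls is reached with uniformly positive probability from a neighborhood of the initial triple.

*Step 1: an expanding loop.* By (2), the vectors $D(c_k)W\cdots D(c_1)We_1$ can be arbitrarily long. Append a step that retains a largest coordinate and nearly saturates the others. Since every $W_{1i}\ne0$, we obtain finite controls with
$$|e_1^\top WD(c_k)W\cdots D(c_1)We_1|>2.$$
Start from $\Delta=xe_1$ and $v=v'=e_1$, apply these controls, and let $\theta(x)=(W\Delta_k)_1$. Finish with the control $(b,\infty,\dots,\infty)$. All three vectors return to the axis $\mathbb Re_1$, and $\Delta$ becomes $g(b,\theta)\theta e_1$.

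Choose $x_0$ so small that, for $0<|x|\le x_0$, both tangent vectors remain nonzero and $g(0,\theta)|\theta|>2|x|$. A suitable $b\ne0$ then gives $\Delta$ any prescribed length in $(0,2|x|]$.

*Step 2: reaching the loop.* Start from any triple of nonzero vectors. For almost every first control, the first coordinates of $W\Delta_1$, $Wv_1$ and $Wv_1'$ are nonzero, since they are nonzero analytic functions of that control. A control $(b,\infty,\dots,\infty)$ with large $b$ puts all three vectors on $\mathbb Re_1\setminus\{0\}$, with $r\le x_0$. Finitely many loops then reach $\Delta=\pm x_0e_1$.

*Step 3: minorization.* After exchanging the runs if necessary, suppose that $\Delta_0$ is near $x_0e_1$. All coordinates of $\delta_1$ are then bounded away from zero. The map $c_1\mapsto\Delta_1$ is a diffeomorphism on $(1,2)^d$, and its image contains a fixed closed ball $O\not\ni0$.

Thus the law of $(\Delta_1,c_2)$ dominates a fixed multiple of Lebesgue measure on $O\times[0,1]^d$. The next pair is $\{\phi(c_2\pm W\Delta_1/2)\}$, and we let $\varrho$ be the normalized image measure. Step 2 and compactness of $\{\eta\le r\le2\sqrt d\}$ give the first claim.

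*Step 4: separating the gradients.* Take the loop that preserves $r=x_0$. Its last step multiplies the tangent vectors by $\phi'(b+\theta/2)$ and $\phi'(b-\theta/2)$. These factors differ because $b\theta\ne0$. Replacing $b$ by $-b$ exchanges them and leaves $\Delta$ unchanged. For at least one sign, the loop therefore changes $S-S'$ by a nonzero amount.

If $\Delta$ has the opposite sign, negating all controls gives the same Jacobians. Repeating the loop thus makes $|S-S'|>4\|\psi\|_\infty+1$, and hence $|N|>1$. Compactness and the monotonicity of $\mathbb EN_n^2$ give the second claim. □

### C.2 The record as a clock

Assume $h\ne h'$ and put
$$X_t=\log r_t+\tfrac12\big[\psi(h_t,\Delta_t)+\psi(h_t',\Delta_t)\big].$$
By (5) and Lemma B.3,
$$X_{t+1}-X_t=\tfrac12\big[\zeta((h_t,\Delta_t),\xi_{t+1})+\zeta((h_t',\Delta_t),\xi_{t+1})\big]+O(r_t^\alpha).$$
Consequently

$$X_t-X_0=M_t+\sum_{s<t}K(h_s,h_s')+\tilde N_t,\tag{10}$$

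where $K$ is symmetric, $|K|\le Cr^\alpha$, and $\tilde N$ is a martingale with $\langle\tilde N\rangle_t\le C\sum_{s<t}\varepsilon_s^\alpha$.

Lemma B.4 and (7) give $\mathbb E(X_T-X_0)\ge\chi-Cr_0^\alpha$. Fix $\eta_0$ so small that this is at least $\chi/2$ for $r_0<\eta_0$, and that $\varrho$ is carried by $\{r\ge\eta_0\}$. Since $X$ is bounded above, optional stopping along stages shows that $\{r\ge\eta_0\}$ is reached almost surely from every start. It is therefore visited infinitely often.

For a function $H$ of two runs, define the seminorm
$$\|H\|_*=\limsup_{m\to\infty}\frac1{\sqrt m}\sup_{w,w':\,h\ne h'}\mathbb E\max_{t\le m}\Big|\sum_{s<t}H(w_s,w_s')\Big|.$$

**Lemma C.2 (Ratio theorem).** *For $H=K$ and for $H=V$, there is a constant $c_H$ with $\|H-c_H\mathbf 1_{r\ge\eta_0}\|_*=0$.*

*Proof.* Call $H$ *proportional* if such a constant exists. Proportional functions form a closed subspace, since modulo null functions they span at most one dimension.

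*Step 1.* Let $H$ be a bounded function of the unordered pair, supported on $\{r\ge\eta\}$ with $\eta\le\eta_0$. Let $R$ be the kernel of successive returns to this set. By Lemma C.1, $\bar R=\frac1n\sum_{j=1}^nR^j\ge(p/n)\varrho$. So $\bar R$ is uniformly ergodic, and its invariant law charges $\{r\ge\eta_0\}$.

Choose $c_H$ so that $G=H-c_H\mathbf 1_{r\ge\eta_0}$ is centered for this law. Then $G=(I-\bar R)G_1$ with $G_1$ bounded. Since $I-R$ divides $I-\bar R$, also $G=(I-R)G_2$ with $G_2$ bounded. Up to a bounded error, the sums of $G$ over returns form a martingale with bounded increments. The number of returns before time $m$ is a stopping time for it, with mean $O(\sqrt m)$ by Lemma B.5. Doob's inequality gives $\|G\|_*=0$.

*Step 2.* Every function of the unordered pair with $|H|\le Cr^\alpha$ is proportional, because Lemma B.5 gives $\|H\mathbf 1_{r<\eta}\|_*\le C\eta^{\alpha/2}$. This covers $K$.

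*Step 3.* Let $\mathbf P$ be the kernel of $(w_t,w_t')$, and let $V_k(h,h')=\mathbf P^kV((h,e_1),(h',e_1))$. By (6), $\mathbf P^kV\le C\|W\|^k\operatorname{dist}^\alpha$, so $V_k$ is proportional by Step 2. Lemma B.2 gives $|\mathbf P^kV-V_k|\le C\rho^k$. A weighted geometric mean of these bounds yields
$$|\mathbf P^kV-V_k|\le C\rho_1^k\operatorname{dist}^\beta$$
for some $\rho_1<1$ and $\beta>0$. Hence $\|\mathbf P^kV-V_k\|_*\to0$.

Finally, $V-\mathbf P^kV=(I-\mathbf P)G$ with $0\le G=\sum_{j<k}\mathbf P^jV\le C_k\operatorname{dist}^\alpha$. Its sums equal a bounded term plus a martingale of variance $O(\sqrt m)$. So $\|V-\mathbf P^kV\|_*=0$, and $V$ is proportional. □

**Proposition C.3.** *There is $\tau>0$ such that, for every $\eta>0$ and uniformly over $r_0\ge\eta$,*
$$\mathbb E\max_{t\le m}\big|\langle N\rangle_t-2\tau^2S_t^*\big|=o(\sqrt m).$$

*Proof.* By Lemma B.5, changing the run that defines $S^*$ costs $O(m^{1/4})$, so we use the first run. Let $L_t=\#\{s<t:r_s\ge\eta_0\}$ and $b=-c_K$. By (10) and Lemmas B.5 and C.2,
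$$\log r_t=\log r_0+S_t-bL_t+e_t,\qquad e^*:=\max_{t\le m}|e_t|,\qquad\mathbb Ee^*=o(\sqrt m).$$
Since $\log r_m\le C$, (2) forces $b>0$.

The same upper bound on $\log r_s$, with the monotonicity of $L$, gives $bL_t\ge S_t^*-C_\eta-e^*$. If $L_t>0$, evaluating the identity at the last $s<t$ with $r_s\ge\eta_0$ gives $bL_t\le S_t^*+C+e^*$. This last bound is trivial if $L_t=0$. Lemma C.2 now proves the estimate with $2\tau^2=c_V/b$.

By (2), $\mathbb EL_m\ge c\sqrt m$ for large $m$. Lemma C.1 and the Markov property give $\mathbb E\langle N\rangle_{m+n}\ge(p/n)\mathbb EL_m$. Thus $c_V>0$. □

### C.3 Proof of Theorem 3.1

Let $\nu$ be a finite signed measure on $\mathcal X$ of total mass zero. Put $Y_t=\int M_t(h)\,\nu(dh)$ and $A=\sum_h\nu(\{h\})^2$. By polarization,
$$\langle Y\rangle_t=-\tfrac12\iint\langle M(h)-M(h')\rangle_t\,\nu(dh)\nu(dh').$$
The off-diagonal mass of $\nu\otimes\nu$ is $-A$. Proposition C.3 and dominated convergence, justified by Lemma B.5, give
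$$\mathbb E\max_{t\le m}\big|\langle Y\rangle_t-A\tau^2S_t^*\big|=o(\sqrt m).$$
Writing $Y=\int(M(h)-M)\,d\nu$ and applying Lemmas B.3 and B.5, we also have
$$\mathbb E\max_{t\le m}|\langle M,Y\rangle_t|=O(\sqrt m),\qquad\sum_{t<m}\mathbb E|Y_{t+1}-Y_t|^4=O(\sqrt m),\qquad\mathbb EY_m^4=O(m).$$

Consider the pair $\big(M_{\lfloor m\cdot\rfloor}/(\sigma\sqrt m),\ Y_{\lfloor m\cdot\rfloor}/m^{1/4}\big)$. It is tight by (2) and Theorem A.2. Its jumps vanish by the fourth-moment bounds, and its cross bracket is $O(m^{-1/4})$ in mean. The $L^4$ bounds let the martingale identities pass to the limit. So every limit is a continuous martingale $(B,Y^\infty)$ with
$$\langle B\rangle_t=t,\qquad\langle B,Y^\infty\rangle=0,\qquad\langle Y^\infty\rangle=A\tau^2\sigma B^*.$$
By Theorem A.3, jointly with (2),

$$Y_m/m^{1/4}\xrightarrow{d}\tau\sqrt{A\sigma B_1^*}\,Z.\tag{11}$$

Taking $\nu=\delta_h-\delta_{h'}$ proves (i).

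For (ii), let $U_m(h)=(S_m(h)-\bar S_m)/(\tau\sqrt{S_m^*})$. Take $\nu=\theta_1(\delta_h-\mu)+\theta_2(\delta_{h'}-\mu)$ with $h\ne h'$, so that $A=\theta_1^2+\theta_2^2$. By (11), $U_m(h)$ and $U_m(h')$ converge jointly to independent standard normals. Since $\mu$ has no atoms, dominated convergence gives
$$\mathbb E\Big(\int f(U_m)\,d\mu-\mathbb Ef(Z)\Big)^2\to0$$
for every bounded continuous $f$. This proves the Gaussian limit. By Lemma B.5 and (2), the variables $\int U_m^4\,d\mu$ are tight, so $\int U_m^2\,d\mu\to1$ in probability.

The two variants differ from $S_m(h)$ by terms that are uniformly bounded in $L^4$. This follows from Lemma B.1, using $\|J_{0\to m}\|\le\kappa_0e^{S_m}$ and $\|J_{0\to m}^\top v\|\ge|v^\top J_{m-2\to m}v_{m-2}|$. Such terms affect none of the limits. □

## D DEFERRED PROOFS FOR SECTION 4

### D.1 Existence of the limit

Over a stage, the increment of $M$ equals that of a run restarted at a fixed point, plus an $L^2$-bounded martingale difference (Lemma B.4(a)). The restarted increments are i.i.d. with mean $\chi$. Hence $S_{T_n}/n\to\chi$ almost surely.

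Lipschitz constants are submultiplicative. Kingman's theorem therefore gives $\Lambda_{T_n}/n\to\bar\chi$ almost surely and in mean, for a constant $\bar\chi\in[\chi,\log\|W\|]$.

For $T_n\le m\le T_{n+1}$, let $\Lambda'$ be the log-Lipschitz constant, on all of $\mathcal X$, of the map from time $T_n$ to time $m$. Along any run selected at time $T_n$,
$$S_m-S_{T_n}=\Lambda'+o(n)$$
almost surely, uniformly within the stage. Indeed, by Lemma B.4(a,b), the error is at most an i.i.d. integrable variable plus an $L^2$-bounded one, so Borel–Cantelli applies.

Use this for the reference run and for a run attaining $\Lambda_{T_n}$. Together with $\Lambda_m\le\Lambda_{T_n}+\Lambda'$, it gives
$$\Lambda_m-S_m=(\bar\chi-\chi)n+o(n).$$
Also $S_{T_n}\le S_m^*\le\max_{j\le n}S_{T_j}+C$, so $S_m^*=\chi n+o(n)$. The limit in Theorem 4.1 therefore exists, with $\gamma=\bar\chi/\chi-1$. The distributional statement follows from (2).

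### D.2 Strict positivity

Suppose that $\bar\chi=\chi$. We construct initial states whose growth rate is larger.

*Step 1: arcs.* Consider a segment of initial states parallel to $e_1$, parametrized affinely by $[-1,1]$. Call its image $\Gamma$ at the end of a stage an *arc of size* $\ell=\|\Gamma'(0)\|$ if $\sup\|\Gamma''\|\le\ell/2$. For an arc,
$$\ell/2\le\|\Gamma'\|\le3\ell/2,\qquad\|\Gamma(\tfrac12)-\Gamma(-\tfrac12)\|\ge\ell/2.$$
In particular $\ell\le4\sqrt d$. We start at time zero with $\Gamma(x)=xe_1$.

Let $G$ be the map given by the next $k$ stages, and put $Q_1=\sup\|DG\|$ and $Q_2=\sup\|D^2G\|$. By Lemma B.4(b) and the chain rule, $\log Q_1$ and $\log^+Q_2$ are integrable. For $x\in\{0,\pm\frac12\}$, let $e^\Sigma$ be the factor by which $G$ stretches $\Gamma'(x)$.

Since $\|(G\circ\Gamma)''\|\le3\ell(Q_1+Q_2\ell)$, the curve
$$y\mapsto G(\Gamma(x+\theta y)),\qquad\theta=\frac{e^\Sigma}{12(Q_1+Q_2\ell)}\le\frac1{12},$$
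is again an arc. Its size $\ell'$ satisfies

$$\log\ell'-\log\ell\ge2\Sigma-\log(Q_1+Q_2\ell)-\log24.\tag{12}$$

Define the *score* of an arc to be the current value of $M$ for the run started at the center of its segment, in direction $e_1$. Moving the center to $x=\pm\frac12$ changes the score by at most $C_0=\log2+4\|\psi\|_\infty$. We now define one round of the construction. Expectations are conditional on the past.

*Step 2: short arcs wait.* With $x=0$, Lemma B.4(c) gives $\mathbb E\Sigma=k\chi+O(1)$. Our supposition gives $\mathbb E\log Q_1=k\chi+o(k)$. Choose $k$ large and then $\eta$ small, so that the right side of (12) has mean at least $1$ whenever $\ell<\eta$.

For such an arc, use $k$ stages and $x=0$. The mean gain in score is $k\chi$, and the mean gain in $\log\ell$ is at least $1$.

*Step 3: long arcs choose.* If $\ell\ge\eta$, the runs at $x=\pm\frac12$ are at least $\eta/2$ apart. Follow both for $k'\ge k$ stages, and keep the one with the larger increment of $M$. Each increment has mean $k'\chi$, so their maximum has mean $k'\chi+\frac12\mathbb E|N_{T_{k'}}|$.

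Since $T_{k'}\ge k'$, optional stopping gives $\mathbb E|N_{T_{k'}}|\ge\mathbb E|N_{k'}|$. For large $k'$, Proposition C.3 gives $\mathbb EN_{k'}^2\ge c\sqrt{k'}$ uniformly, while Lemma B.5 gives $\mathbb EN_{k'}^4\le Ck'$. By Hölder's inequality, $\mathbb E|N_{k'}|\ge c(k')^{1/4}$.

Fix $k'$ so large that the mean gain in score, after paying $C_0$, is at least $k'\chi+1$. By (12), the mean loss in $\log\ell$ is at most some $C_1\ge0$.

*Step 4: contradiction.* Put $\epsilon=1/(1+C_1)$. In either kind of round,
$$\text{score}-\chi\cdot(\text{number of stages used})+\epsilon\log\ell$$
increases by at least $\epsilon$ in mean. Perform $n$ rounds, which use at most $nk'$ stages, and then follow the center until stage $nk'$. Since $\ell$ is bounded above and the score is at most $\Lambda+C$,
$$\mathbb E\Lambda_{T_{nk'}}\ge nk'\chi+\epsilon n-C.$$
This gives $\bar\chi\ge\chi+\epsilon/k'$, a contradiction. Hence $\gamma>0$, and Theorem 4.1 is proved. □

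### D.3 Proof of Corollary 4.2

By Lemma B.1, (2) and Theorem 4.1,
$$\frac{(\log\|J_{0\to m}(h)\|,\ \Lambda_m)}{\sigma\sqrt m}\xrightarrow{d}(B_1,\ B_1+\gamma B_1^*).$$
The thresholds $\pm p\log m$ vanish on this scale. By the reflection principle, $(B_1^*,B_1^*-B_1)$ has density $\sqrt{2/\pi}\,(x+y)e^{-(x+y)^2/2}$ on the positive quadrant. Hence $U=B_1^*/(2B_1^*-B_1)$ is uniform on $[0,1]$.

We have $B_1>0$ exactly when $U>1/2$, and $B_1+\gamma B_1^*>0$ exactly when $U>1/(2+\gamma)$. The three probabilities follow. □

## E PROOF OF PROPOSITION 2.1

We first construct a network with $\lambda_1>0$. Let $K\ge1$ be an integer, $n=K^2$ and $d=2n$. Take independent inputs $\xi_{t,i}\sim\mathcal N(i-n,1)$, and let
$$W=K\mathbf 1z^\top+\epsilon I,\qquad z_i=(-1)^i,\qquad0<\epsilon\le\tfrac12.$$
Since $z^\top\mathbf 1=0$, the matrix $W$ is invertible. Also $|W_{ij}|\ge K/2$. Below, $C$ is absolute and $C_K$ depends only on $K$.

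*Some neuron is unsaturated.* Put $x_t=Kz^\top h_t$. The conditional mean of $a_{t+1,i}$ is $m_i=x_t+i-n+\epsilon h_{t,i}$. By monotonicity, $|\sum_iz_i\phi(x_t+i-n)|\le2$.

The errors $|h_{t+1,i}-\phi(x_t+i-n)|$ are conditionally independent and at most $2$. Their conditional means sum to at most $C$, because $\sum_{i\in\mathbb Z}\phi'(x+i)\le3$ for every $x$. Hence $\mathbb Ex_t^2\le CK^2$ for $t\ge1$, and
$$\mathbb E\min_i|m_i|\le2+\mathbb Ex_t^2/n\le C.$$

*That neuron amplifies the gradient.* Put $y_t=Wv_t$, so that $y_{t+1}=WD(a_{t+1})y_t$. For any $\mathcal F_t$-measurable index $i$, condition on the other input coordinates and integrate (3). This gives

$$\mathbb E[\log\|y_{t+1}\|_\infty\mid\mathcal F_t]\ge\log(K/2)+\log|y_{t,i}|-2|m_i|-C.\tag{13}$$

If $|z^\top v_t|\ge3\epsilon\|v_t\|$, every coordinate of $y_t$ has modulus at least $\frac12\|y_t\|_\infty$. Since $v_t=D(a_t)y_{t-1}$, (3) shows that this condition fails with probability at most $C_K\epsilon^{\alpha_0}$.

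When it holds, apply (13) with $i$ minimizing $|m_i|$. Otherwise take $i$ maximizing $|y_{t,i}|$, and use $|m_i|\le C_K$. Averaging over $t$ gives
$$\lambda_1\ge\log K-C-C_K\epsilon^{\alpha_0},$$
which is positive for large $K$ and then small $\epsilon$.

*Tuning to zero.* Replace $W$ by $gW$ with $g\in(0,1]$. The kernel of the run is weakly continuous in $(g,w)$, and $\mathbb E_wS_1$ is jointly continuous. The state space is compact and the invariant law is unique, so that law is continuous in $g$. By Theorem A.1, so is $\lambda_1$. Since $\lambda_1\le\log(g\|W\|)<0$ for small $g$, some $g$ gives $\lambda_1=0$. □
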